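\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{The Price of Stationarity and the Memory Needed to Avoid It in Random Constrained Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A discounted constrained Markov decision process with random transition probabilities can be formulated as a joint chance-constrained Markov decision process (JCCMDP). Varagapriya, Singh and Lisser approximate this problem over stationary policies and ask when that restriction is harmless. We study how far other policies can improve on stationary ones. The improvement is the additive slack, in the objective and the budgets, that a stationary policy needs in order to match them. We assume that costs lie in $[0,1]$ and that each transition probability has relative error at most $\eta\le 1/2$ about its mean. The number of constraints and the probability levels, which exceed $1/2$, are fixed, and the effective horizon $H$ tends to infinity.

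For known costs and independent transition rows, the worst-case improvement vanishes if and only if $\eta H^{3/8}\to0$. Its exact order is $\min\{1,\eta^2H^{3/4}\}$ when $\eta\ge H^{-1/2}$. In the same model, let $\eta=H^{-\nu}$ with $1/4<\nu\le3/8$, and let the number of states be polynomial in $H$. Then a constant improvement requires $\Omega(H^{4\nu-1}/\ln^4H)$ bits of memory on every instance, even with a free clock. A queueing control problem shows that $O(H^{4\nu-1}\ln H)$ bits can suffice. Thus, in this range, no state augmentation of polynomial size recovers the loss. When the costs are random as well, the worst-case improvement has exact order $\min\{1,\eta H^{1/2}\}$.
\end{abstract}

\noindent\textbf{Keywords:} Chance-constrained optimization, Constrained Markov decision process, Stationary policy, Memory lower bound, Queueing control problem.

\section{Introduction}

A Markov decision process (MDP) describes a system that is controlled in discrete time. We consider a finite state space $S$, finite action sets $A(s)$, and the set $\mathcal K$ of state-action pairs $x=(s,a)$. The initial state has distribution $\gamma$. When the pair $x_t=(s_t,a_t)$ is used at time $t$, the decision-maker pays running costs $c(x_t)$ and $d^k(x_t)$, $k\in\mathbb K=\{1,\dots,K\}$. The next state is then drawn from a probability vector $\mu_{x_t}$, which we call a transition row.

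A history-dependent policy may use all past states and actions, whereas a stationary policy uses only the current state. Both may randomize, and we denote the two classes by $F_{HD}$ and $F_S$. Let $\alpha$ be the discount factor and $H=1/(1-\alpha)$ the effective horizon. A policy has the occupation measure $\rho(x)=(1-\alpha)\sum_{t\ge0}\alpha^t\Prob(x_t=x)$, and its discounted costs are $\rho^Tc$ and $\rho^Td^k$. The occupation measures of $F_{HD}$ and of $F_S$ form the same polytope $\mathcal Q$ \cite[Theorems 3.1 and 3.2]{altman}. Hence a constrained MDP with budgets $\xi_k$ reduces to the linear programming (LP) problem
\begin{equation}\label{LP}
\min\{\rho^Tc \mid \rho\in\mathcal Q,\ \rho^Td^k\le\xi_k,\ k\in\mathbb K\}.
\end{equation}

This reduction requires known parameters. Mannor et al.\ \cite{mannor} studied the bias and variance caused by estimating them, and Delage and Mannor \cite{delage} treated the uncertainty through a chance constraint. Varagapriya, Singh and Lisser introduced the joint chance-constrained MDP (JCCMDP) and showed that stationary policies remain optimal when only the costs are random \cite{vsl1}. In \cite{vsl}, they added bounded mean-zero perturbations to the transition rows and derived convex upper and lower bound approximations. That analysis is confined to stationary policies, and conditions for their optimality are left as a question for future work. The loss from this restriction is a limit of the approach, since no tighter probability inequality can remove it.

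A policy with memory can learn about the perturbations while it acts. For Dirichlet priors, Kolter and Ng \cite{kolter} bounded the Bayes-optimal value by that of the mean model with a bonus inversely proportional to the counts. This is an earlier form of the observation that learning is a second-order effect. History dependence is known to help in non-rectangular robust MDPs \cite{wiesemann}. Van der Vegt, Jansen and Junges \cite{vegt} showed that almost-sure reachability in multi-environment MDPs can require exponentially many memory states, and Kutay, Eryilmaz and Shroff \cite{kutay} gave memory-performance lower bounds for partially observable MDPs. Inference with finite memory goes back to Hellman and Cover \cite{hellman}; see \cite{berg} for a survey. Zuckerman \cite{zuckerman} studied adversarial relative perturbations of uncontrolled Markov chains. To our knowledge, none of these works determines the loss of stationary policies, or the memory needed to avoid it, under small independent perturbations of the rows.

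We consider costs in $[0,1]$ and entrywise relative perturbations of size at most $\eta\le1/2$. The number of constraints and the probability levels, which exceed $1/2$, are fixed. The gap of a policy class is the additive slack that stationary policies need to match it (Definition~\ref{def:gap}). Our contributions, for large $H$, are the following.
\begin{enumerate}
\item For known costs and independent rows, the gap of $F_{HD}$ is $O(\eta H^{1/4}+\eta^2H^{3/4})$, regardless of the numbers of states and actions. A queueing control problem has gap $\Omega(\min\{1,\eta^2H^{3/4}\})$. Therefore $\eta=H^{-3/8}$ is the threshold below which stationary policies are always nearly optimal.
\item In the same model, the gap of policies with $b$ bits of memory and a free clock is
\[
O\Big(\ln^2(3H|S|)\big(\eta H^{1/4}+\eta^2\sqrt{(b+1)H}\big)\Big).
\]
For $w\le\sqrt H$ above an absolute constant, the queueing problem has gap $\Omega(\min\{1,\eta^2\sqrt{wH}\})$ with $O(w\ln w)$ bits. For $\eta=H^{-\nu}$, $1/4<\nu\le3/8$, and polynomially many states, the least memory that can give a constant gap is therefore $H^{4\nu-1}$ bits, up to logarithmic factors.
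\item When the costs are also random, the worst-case gap of $F_{HD}$ has order $\min\{1,\eta H^{1/2}\}$. Random costs thus move the threshold from $H^{-3/8}$ to $H^{-1/2}$, although on their own they cause no gap.
\end{enumerate}

Section~\ref{sec:model} defines the problem and recalls three martingale inequalities. Section~\ref{sec:tp} treats random transition probabilities, and Section~\ref{sec:both} adds random running costs. Section~\ref{sec:end} concludes the paper.

\section{Joint chance-constrained Markov decision processes}\label{sec:model}

As in \cite{vsl}, the rows $\tilde p_x=\mu_x+\zeta_x$ and the costs $\tilde c,\tilde d^k$ are drawn once and then remain fixed. Both $\tilde p_x$ and $\mu_x$ are probability vectors. The decision-maker knows the distribution of the parameters but observes only states and actions. The following assumption holds throughout.

\begin{assumption}\label{ass}
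We have $H\ge2$, $K\ge1$ and $0<\eta\le1/2$, and the probability levels $p_0,p_1$ lie in $(1/2,1)$. All running costs lie in $[0,1]$. For all $x\in\mathcal K$ and $s'\in S$, $\E\zeta_x(s')=0$ and $|\zeta_x(s')|\le\eta\mu_x(s')$.
\end{assumption}

We distinguish two cases.
\begin{enumerate}
\item[(I)] The costs are known, and the vectors $\zeta_x$, $x\in\mathcal K$, are independent. This is the independence condition of the Hoeffding and Bernstein approximations in \cite{vsl}.
\item[(II)] The costs and the rows are random, with any joint distribution.
\end{enumerate}

Let $\tilde\rho_\pi$ be the occupation measure of a policy $\pi$ under the realized rows, and let $\tilde C(\pi)=\tilde\rho_\pi^T\tilde c$ and $\tilde D^k(\pi)=\tilde\rho_\pi^T\tilde d^k$. We say that $\pi$ \emph{attains} $(z,\xi)$ if
\begin{equation}\label{JCC}
\Prob\big(\tilde C(\pi)\le z\big)\ge p_0,\qquad
\Prob\big(\tilde D^k(\pi)\le\xi_k,\ \forall\,k\in\mathbb K\big)\ge p_1 .
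\end{equation}
The JCCMDP problem minimizes $z$ subject to \eqref{JCC}. The polytope $\mathcal Q$ always refers to the mean rows $\mu_x$.

\subsection{Basic definitions and results}

\begin{definition}[Policy with $b$ bits]
A policy in $F_b$ has a memory $M_t$ that takes at most $2^b$ values. The distribution of $a_t$ is a function of $(t,s_t,M_t)$, and that of $M_{t+1}$ is a function of $(t,s_t,M_t,a_t,s_{t+1})$. The distribution of $M_0$ may depend on $s_0$. We put $F_\infty=F_{HD}$.
\end{definition}

Thus $F_0$ is the class of time-dependent Markov policies. Averaging out the memory shows that $F_S\subseteq F_b\subseteq F_{HD}$.

\begin{definition}[Gap]\label{def:gap}
The gap $\Delta(F)$ of a class $F$ is the infimum of the numbers $\epsilon\ge0$ with the following property: whenever a policy in $F$ attains $(z,\xi)$, some stationary policy attains $(z+\epsilon,\xi+\epsilon\one)$.
\end{definition}

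Clearly $\Delta(F)\le1$. We write $u\lesssim v$ if $u$ is at most an absolute constant times $v$, and $u_+=\max\{u,0\}$. For a row $p$ and a function $V$ on $S$, we write $pV=\sum_{s'}p(s')V(s')$.

\begin{theorem}[\cite{azuma,burkholder,pinelis}]\label{thm:standard}
Let $X_1,\dots,X_T$ be bounded martingale differences.
\begin{enumerate}
\item If $|X_t|\le a_t$ for constants $a_t$, then $\Prob\big(|\sum_tX_t|>\lambda(\sum_ta_t^2)^{1/2}\big)\le2e^{-\lambda^2/2}$ for $\lambda>0$.
\item $\E\max_{i\le T}|\sum_{t\le i}X_t|^3\lesssim\E(\sum_tX_t^2)^{3/2}$.
\item If the $X_t$ take values in $\mathbb R^n$, then $\E\|\sum_tX_t\|_\infty^2\lesssim\ln(2n)\sum_t\E\|X_t\|_\infty^2$.
\end{enumerate}
\end{theorem}

Part 3 follows from the inequality $\E\|\sum_tX_t\|_p^2\le(p-1)\sum_t\E\|X_t\|_p^2$ of \cite{pinelis}, with $p=2+\ln n$.

\section{JCCMDP problem under random transition probabilities}\label{sec:tp}

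This section concerns case (I). Unless we condition on $\zeta$, probabilities refer to the joint distribution of $\zeta$ and the trajectory.

\subsection{Upper bounds}\label{sec:upper}

Fix a function $V:S\to[0,1]$ such that
\begin{equation}\label{admissible}
\mu_xV\ge V(s)-1/H,\qquad\forall\,x=(s,a)\in\mathcal K .
\end{equation}
Later, $V$ will be an optimal value function of the mean model. Define
\[
Z_x=\zeta_xV,\qquad m_x=\mu_x|V-V(s)| .
\]
The entries of $\zeta_x$ sum to zero, so $|Z_x|\le\eta m_x$. We shall see that the advantage of a policy over the mean model is controlled by $\sum_tZ_{x_t}$. We begin with three lemmas that are needed to estimate this sum.

A \emph{record} $\mathcal D$ is a finite list of transitions $(x,s')$ with $\mu_x(s')>0$. Let $\mathcal L_x(\mathcal D)$ be the product of $\tilde p_x(s')$ over the entries of $\mathcal D$ whose first coordinate is $x$, and let
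\[
\hat Z_x(\mathcal D)=\E[Z_x\mathcal L_x(\mathcal D)]\,/\,\E[\mathcal L_x(\mathcal D)] .
\]
Here the expectations are over $\zeta$ with $\mathcal D$ fixed. The value does not depend on the order of the entries. An \emph{experiment} generates a record one entry at a time. It chooses $x$ using the previous entries and randomness independent of $\zeta$, and then draws $s'$ from $\tilde p_x$. Running a policy is an experiment.

\begin{lemma}\label{lem:post}
In any experiment, the rows are conditionally independent given the record $\mathcal D$ generated so far, and $\E[Z_x\mid\mathcal D]=\hat Z_x(\mathcal D)$. The same holds if we also condition on the next chosen pair. Appending $(x,s')$ changes only $\hat Z_x$, and changes it by at most $2\eta^2m_x$.
\end{lemma}

\begin{proof}
Given $\zeta$, the probability of the observations is $\prod_x\mathcal L_x(\mathcal D)$ times a factor that does not depend on $\zeta$. Bayes' formula gives the first assertions. The change in $\hat Z_x$ equals $\operatorname{Cov}(Z_x,\tilde p_x(s'))/\E\tilde p_x(s')$, computed under the current posterior. The numerator is at most $\eta m_x\cdot\eta\mu_x(s')$ in absolute value, and the denominator is at least $\mu_x(s')/2$.
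\end{proof}

The first inequality below is a discrete form of Tanaka's formula \cite{revuz}. It limits the number of visits to a pair with large $m_x$. The second is a form of the total variance argument of \cite{azar}.

\begin{lemma}\label{lem:tanaka}
Let $x=(s,a)$, let $p\ge\mu_x/2$ be a probability vector, and let $z=(p-\mu_x)V$. For $v\in\mathbb R$, put $\varphi_v=(V-v)_+$. Then
\begin{align}
p\varphi_v-\varphi_v(s)&\ge\tfrac14m_x\one\{V(s)=v\}+z\one\{V(s)>v\}-1/H,\label{tanaka}\\
pV^2-V(s)^2&\ge p(V-V(s))^2+2V(s)z-2/H .\label{variance}
\end{align}
Moreover, $p(V-V(s))^2\ge m_x^2/2$.
\end{lemma}

\begin{proof}
By \eqref{admissible}, $pV-V(s)\ge z-1/H$. Since $\varphi_v\ge V-v$, this gives \eqref{tanaka} when $V(s)>v$. When $V(s)<v$, the left side of \eqref{tanaka} is non-negative. When $V(s)=v$, it is at least
\[
\tfrac12\mu_x(V-v)_+=\tfrac14(m_x+\mu_xV-v)\ge\tfrac14(m_x-1/H).
\]
Expanding the square gives \eqref{variance}. The last assertion follows from Jensen's inequality.
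\end{proof}

For an interval $I$ of times, let $N_I(x)$ be the number of $t\in I$ with $x_t=x$. Let $\hat Z^I_x$ be the value of $\hat Z_x$ on the record $(x_t,s_{t+1})_{t\in I}$, and put
\[
L(I)=\max_{x}m_xN_I(x).
\]
The next lemma is the only place where the memory restriction is used. Once the state and the memory are specified at two times, the past can be generated after the future.

\begin{lemma}\label{lem:swap}
Let $\pi\in F_b$ with $b<\infty$, let $I\subseteq J$ be finite intervals, and let $h:\mathcal K\to[0,1]$. For $\lambda>0$,
\[
\Prob\Big(\Big|\sum_xh(x)N_I(x)\big(\hat Z^J_x-\hat Z^I_x\big)\Big|>2\lambda\eta^2\sqrt{|J|}\,L(I)\Big)\le2\big(2^b|S|\big)^2e^{-\lambda^2/2}.
\]
\end{lemma}

\begin{proof}
Write $J=[t_0,t_3)$ and $I=[t_1,t_2)$. Let $\mathcal D_1$ and $\mathcal D_2$ be the records of $[t_0,t_1)$ and $[t_1,t_3)$. The event in the statement is determined by $(\mathcal D_1,\mathcal D_2)$. It makes sense for any two records of these lengths, even if they do not join to form a trajectory.

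Given $\zeta$, the configurations $(s_t,M_t)$ form a time-inhomogeneous Markov chain. Let $P^\zeta_{t,y}$ be the law of the process started from configuration $y$ at time $t$. Summing over the configurations at $t_0$ and $t_1$ gives
\[
\Prob(\mathcal D_1=d_1,\mathcal D_2=d_2\mid\zeta)\le\sum_{y,y'}P^\zeta_{t_0,y}(d_1)\,P^\zeta_{t_1,y'}(d_2).
\]
Now average over $\zeta$. Each of the at most $(2^b|S|)^2$ summands becomes the law of an experiment that first generates $\mathcal D_2$ from $(t_1,y')$ and then generates $\mathcal D_1$ from $(t_0,y)$.

In this experiment the transitions of $I$ come first. Condition on them, which fixes $N_I$ and $L(I)$. As the remaining entries are appended, $\sum_xh(x)N_I(x)\hat Z_x$ is a martingale by Lemma~\ref{lem:post}. It has at most $|J|$ increments, each bounded by $2\eta^2L(I)$, and its total change is the sum in the statement. Apply part 1 of Theorem~\ref{thm:standard} and sum over $y,y'$.
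\end{proof}

For a horizon $T\ge1$ and finite $b$, define
\[
\varepsilon_\infty(T)=\eta T^{1/4}+\eta^2T^{3/4},\qquad
\varepsilon_b(T)=\ln^2(3T|S|)\Big(\eta T^{1/4}+\eta^2\sqrt{(b+1)T}\Big).
\]
In the next two propositions, $T$ is an integer, $r=1+T/H$, and $\varepsilon_*>0$ is a sufficiently small absolute constant.

\begin{proposition}\label{prop:hd}
If $\pi\in F_{HD}$ and $\varepsilon_\infty(T)\le\varepsilon_*$, then $\E\big|\sum_{t<T}Z_{x_t}\big|\lesssim r\,\varepsilon_\infty(T)$.
\end{proposition}

\begin{proof}
Let $\mathcal F_t=\sigma(x_0,\dots,x_t)$, $N_x=N_{[0,T)}(x)$ and $\hat Z_x^t=\hat Z_x^{[0,t)}$. Put
\[
U=r+\sum_{t<T}|\hat Z^t_{x_t}|,\qquad u=\E U\ge1,\qquad R_t=\sum_{i\le t}m_{x_i},\qquad R=R_{T-1}.
\]
Given $\mathcal F_t$, the next state has distribution $p=\E[\tilde p_{x_t}\mid\mathcal F_t]$. Lemma~\ref{lem:tanaka} applies to it with $z=\hat Z^t_{x_t}$. Summing \eqref{tanaka} over $[t,T)$ with $v=V(s_t)$ gives
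\begin{equation}\label{localtime}
m_{x_t}\E[N_{[t,T)}(x_t)\mid\mathcal F_t]\le4\E[U\mid\mathcal F_t].
\end{equation}
Summing \eqref{variance} over $[0,T)$ gives $\E\sum_{t<T}m_{x_t}^2\le4u$. Hence $\E R^2\le\bar R^2$, where $\bar R=2\sqrt{Tu}$.

We first bound the posterior means. We have
\begin{equation}\label{square}
N_x^2\le2\sum_{t<T:\,x_t=x}N_{[t,T)}(x),
\end{equation}
so \eqref{localtime} yields $\E\sum_xm_xN_x^2\le8Tu$. Since $R=\sum_xm_xN_x$, the Cauchy--Schwarz inequality gives
\[
\E\sum_xm_xN_x^{3/2}\le(\bar R\cdot8Tu)^{1/2}=4(Tu)^{3/4}.
\]
Let $Z_x^*=\max_{t\le T}|\hat Z_x^t|$. The martingale $\hat Z_x^t$ starts at zero, and its squared increments sum to at most $4\eta^4m_x^2N_x$. By H\"older's inequality and part 2 of Theorem~\ref{thm:standard},
\[
\E[N_xZ_x^*]\le(\E N_x^{3/2})^{2/3}\big(\E(Z_x^*)^3\big)^{1/3}\lesssim\eta^2m_x\E N_x^{3/2}.
\]
Therefore $u-r\le\E\sum_xN_xZ_x^*\lesssim\eta^2T^{3/4}u$. For small $\varepsilon_*$ this implies $u\le2r$, and so
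\begin{equation}\label{meanpart}
\E\Big|\sum_xN_x\hat Z_x^T\Big|\lesssim r\eta^2T^{3/4}.
\end{equation}

It remains to bound the deviation from the posterior means. Let $Y=\sum_xm_x^2N_x^2$. Conditional independence given $\mathcal F_T$ gives $\E|\sum_xN_x(Z_x-\hat Z_x^T)|\le\eta\E\sqrt Y$. By \eqref{square} and \eqref{localtime}, and because $R_t\le R$ is $\mathcal F_t$-measurable,
\[
\E\frac{Y}{(\bar R+R)^2}\le8\,\E\Big[U\sum_{t<T}\frac{m_{x_t}}{(\bar R+R_t)^2}\Big]\le8u\int_0^\infty\frac{dy}{(\bar R+y)^2}=\frac{8u}{\bar R}.
\]
The Cauchy--Schwarz inequality now gives $\E\sqrt Y\le(8u/\bar R)^{1/2}\cdot2\bar R=8u^{3/4}T^{1/4}$. Together with \eqref{meanpart}, this proves the proposition.
\end{proof}

For bounded memory, we cut time along a binary tree and apply Lemma~\ref{lem:swap} at every node. Charging the information that crosses a cut at each time scale is a familiar idea in lower bounds for data structures and data streams \cite{patrascu,braverman}.

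\begin{proposition}\label{prop:mem}
If $\pi\in F_b$, $b<\infty$, and $\varepsilon_b(T)\le\varepsilon_*$, then $\E\big|\sum_{t<T}Z_{x_t}\big|\lesssim r\,\varepsilon_b(T)$.
\end{proposition}

\begin{proof}
Let $\Lambda=\ln(3T|S|)$ and $n=\lceil\log_2T\rceil$. For $0\le k\le n$, let $\mathcal P_k$ consist of the non-empty intervals $[i2^k,(i+1)2^k)\cap[0,T)$. Thus $|\mathcal P_k|\le2^{n-k}$, and for $k<n$ each interval of $\mathcal P_k$ has a parent in $\mathcal P_{k+1}$. Let $v$ range over $\{-1\}\cup V(S)$, and put $h_v(s,a)=\one\{V(s)>v\}$. Define
\[
\Gamma(I)=\max_v\Big|\sum_{t\in I}h_v(x_t)Z_{x_t}\Big|,\qquad
\Gamma_k=\sum_{I\in\mathcal P_k}\Gamma(I),\qquad L_k=\sum_{I\in\mathcal P_k}L(I),
\]
\[
g=\max_k2^{(k-n)/2}\E\Gamma_k,\qquad \ell=\max\Big\{1,\ \max_k2^{(k-n)/2}\E L_k\Big\}.
\]
The quantity to be estimated is at most $\E\Gamma_n\le g$. We prove
\begin{equation}\label{twobounds}
g\lesssim\Lambda^{-1/2}\varepsilon_b(T)\,\ell,\qquad \ell\lesssim\Lambda^{1/2}(r+g).
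\end{equation}
These give $g\lesssim\varepsilon_b(T)(r+g)$, which implies the proposition when $\varepsilon_*$ is small.

\emph{First inequality in \eqref{twobounds}.} With probability at least $1-1/T$, the following bounds hold for all $v$ and all intervals $I$ of the tree, with $J$ equal to the parent of $I$ or to $[0,T)$:
\begin{align}
\Big|\sum_xh_v(x)N_I(x)(\hat Z_x^J-\hat Z_x^I)\Big|&\lesssim\eta^2\sqrt{(b+\Lambda)|J|}\;L(I),\label{good1}\\
\Big|\sum_xh_v(x)N_I(x)(Z_x-\hat Z_x^{[0,T)})\Big|&\lesssim\eta\Big(\Lambda L(I)\sum_{t\in I}m_{x_t}\Big)^{1/2}.\label{good2}
\end{align}
To see this, take a union bound over the $O(T|S|)$ choices. For \eqref{good1}, use Lemma~\ref{lem:swap} with $\lambda^2$ a large multiple of $b+\Lambda$. For \eqref{good2}, condition on the record of $[0,T)$. The summands are then independent, centered and bounded by $2\eta m_xN_I(x)$. Part 1 of Theorem~\ref{thm:standard} applies, and $\sum_xm_x^2N_I(x)^2\le L(I)\sum_{t\in I}m_{x_t}$.

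Suppose that \eqref{good1} and \eqref{good2} hold, and let $\Phi_v(I)=\sum_xh_v(x)N_I(x)\hat Z_x^I$. For a singleton $I$, Lemma~\ref{lem:post} gives $|\Phi_v(I)|\le2\eta^2L(I)$. For an interval $J$ at a higher level,
\[
\Phi_v(J)=\sum_{I\text{ child of }J}\Big[\Phi_v(I)+\sum_xh_v(x)N_I(x)(\hat Z_x^J-\hat Z_x^I)\Big].
\]
Iterating this identity and using \eqref{good1}, we obtain
\[
\sum_{I\in\mathcal P_k}\max_v|\Phi_v(I)|\lesssim\eta^2\sqrt{b+\Lambda}\sum_{j=0}^n2^{j/2}L_j .
\]
Next write $Z_x=(Z_x-\hat Z_x^{[0,T)})+(\hat Z_x^{[0,T)}-\hat Z_x^I)+\hat Z_x^I$. Since $L_0=\sum_{t<T}m_{x_t}$, the preceding bounds and the Cauchy--Schwarz inequality give
\[
\Gamma_k\lesssim\eta\sqrt{\Lambda L_kL_0}+\eta^2\sqrt{b+\Lambda}\Big(\sqrt T\,L_k+\sum_{j=0}^n2^{j/2}L_j\Big).
\]
We always have $\Gamma_k\le\eta T$, so the exceptional event contributes at most $\eta$ to $\E\Gamma_k$. Take expectations, and use $\E L_j\le2^{(n-j)/2}\ell$, $2^n<2T$ and $n+1\lesssim\Lambda$. The result is
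\[
2^{(k-n)/2}\E\Gamma_k\lesssim\Big(\eta\sqrt\Lambda\,2^{k/4}+\eta^2\Lambda\sqrt{(b+\Lambda)T}\Big)\ell .
\]
As $b+\Lambda\le(b+1)\Lambda$, this proves the first inequality.

\emph{Second inequality in \eqref{twobounds}.} We now apply Lemma~\ref{lem:tanaka} with $p=\tilde p_{x_t}$ and $z=Z_{x_t}$. Let $q_t=\E(V(s_{t+1})-V(s_t))^2$. The identity $V(s)=\int_0^1\one\{V(s)>y\}\,dy$ shows that $|\sum_{t<T}V(s_t)Z_{x_t}|\le\Gamma_n$. Hence \eqref{variance} gives $\sum_{t<T}q_t\le2(r+g)$.

The variables $X_{t,v}=\varphi_v(s_{t+1})-\tilde p_{x_t}\varphi_v$ are martingale differences in the filtration generated by $\zeta$ and the trajectory. They satisfy
\[
|X_{t,v}|\le|V(s_{t+1})-V(s_t)|+\tilde p_{x_t}|V-V(s_t)|,
\]
so $\E\max_vX_{t,v}^2\le4q_t$. Put $\Xi(I)=\max_v|\sum_{t\in I}X_{t,v}|$. Part 3 of Theorem~\ref{thm:standard} and the Cauchy--Schwarz inequality give
\begin{equation}\label{Xi}
\sum_{I\in\mathcal P_k}\E\,\Xi(I)\lesssim\sqrt{2^{n-k}\Lambda(r+g)}.
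\end{equation}

For $I=[t_1,t_2)$, let $\delta(I)=V(s_{t_2})-V(s_{t_1})$ and $W(I)=\Gamma(I)+\Xi(I)+|I|/H$. Summing \eqref{tanaka} over $I$ gives, for every $v$,
\[
\varphi_v(s_{t_2})-\varphi_v(s_{t_1})\ge\tfrac14\sum_{t\in I}m_{x_t}\one\{V(s_t)=v\}-W(I).
\]
The choice $v=-1$ shows that $\delta(I)\ge-W(I)$. For every $v$, the left side is therefore at most $\delta(I)_+\le\delta(I)+W(I)$. It follows that $L(I)\le4\delta(I)+8W(I)$. The terms $\delta(I)$ telescope over $\mathcal P_k$, so
\[
L_k\le4+8\Big(\Gamma_k+\sum_{I\in\mathcal P_k}\Xi(I)+T/H\Big).
\]
With \eqref{Xi}, we obtain $\ell\lesssim r+g+\sqrt{\Lambda(r+g)}\lesssim\Lambda^{1/2}(r+g)$.
\end{proof}

We now pass from finite horizons to discounted costs.

\begin{lemma}\label{lem:discount}
Let $0\le b\le\infty$, $\pi\in F_b$ and $e\in[0,1]^{\mathcal K}$. Then
\[
\E\Big(\min_{\rho\in\mathcal Q}\rho^Te-\tilde\rho_\pi^Te\Big)_+\lesssim\varepsilon_b(H).
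\]
\end{lemma}

\begin{proof}
Let $V$ solve $V(s)=\min_a\{(1-\alpha)e(s,a)+\alpha\mu_{(s,a)}V\}$. It takes values in $[0,1]$, satisfies \eqref{admissible}, and $\gamma^TV=\min_{\rho\in\mathcal Q}\rho^Te$. For $x=(s,a)$, put
\[
B_x=\frac{(1-\alpha)e(x)+\alpha\tilde p_xV-V(s)}{\alpha}
=\tilde p_xV-V(s)+\frac{1-\alpha}{\alpha}\big(e(x)-V(s)\big),
\]
and let $G_T=\E[\sum_{t<T}B_{x_t}\mid\zeta]$. By telescoping,
\[
\tilde\rho_\pi^Te-\gamma^TV=\sum_{t\ge0}\alpha^{t+1}\E[B_{x_t}\mid\zeta]=\sum_{T\ge1}(1-\alpha)\alpha^TG_T .
\]
The first expression for $B_x$ gives $B_x\ge Z_x$. Thus Propositions~\ref{prop:hd} and~\ref{prop:mem} give $\E(-G_T)_+\lesssim r\varepsilon_b(T)$ whenever $\varepsilon_b(T)\le\varepsilon_*$. The second expression gives $G_T\ge-1-2T/H\ge-2r$, so the same estimate holds when $\varepsilon_b(T)>\varepsilon_*$. Finally, $\varepsilon_b(T)\le r^3\varepsilon_b(H)$ and $\sum_T(1-\alpha)\alpha^T(1+T/H)^4\lesssim1$.
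\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, in case (I), for every $0\le b\le\infty$,
\[
\Delta(F_b)\lesssim\Big(\frac1{p_0+p_1-1}+\frac1{1-p_0}+\frac K{1-p_1}\Big)\,\varepsilon_b(H).
\]
\end{theorem}

\begin{proof}
Let $\epsilon$ denote the bound of Lemma~\ref{lem:discount}, including its constant. Suppose that $\pi\in F_b$ attains $(z,\xi)$, and write $d^0=c$ and $\xi_0=z$. With probability at least $p_0+p_1-1$, we have $\tilde\rho_\pi^Td^k\le\xi_k$ for all $0\le k\le K$. For every probability vector $(\lambda_k)_{k=0}^K$, Lemma~\ref{lem:discount} with $e=\sum_k\lambda_kd^k$ therefore gives
\[
\min_{\rho\in\mathcal Q}\sum_{k=0}^K\lambda_k(\rho^Td^k-\xi_k)\le\frac{\epsilon}{p_0+p_1-1}.
\]
By the minimax theorem, there is a single $\rho\in\mathcal Q$ with
\begin{equation}\label{relaxed}
\rho^Td^k\le\xi_k+\frac{\epsilon}{p_0+p_1-1},\qquad 0\le k\le K.
\end{equation}

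Let $f\in F_S$ have occupation measure $\rho$ under the mean rows. Consider the model with one action at each state and rows $\sum_af(s,a)\tilde p_{(s,a)}$. These rows are independent and satisfy Assumption~\ref{ass}. Apply Lemma~\ref{lem:discount} to its only policy, with running cost $1-\sum_af(s,a)d^k(s,a)$. This gives $\E(\tilde\rho_f^Td^k-\rho^Td^k)_+\le\epsilon$.

By Markov's inequality, $\tilde C(f)\le\rho^Tc+\epsilon/(1-p_0)$ with probability at least $p_0$. By Markov's inequality and a union bound, $\tilde D^k(f)\le\rho^Td^k+K\epsilon/(1-p_1)$ for all $k\in\mathbb K$ with probability at least $p_1$. The result follows from \eqref{relaxed}.
\end{proof}

\begin{remark}
Let $z_{LP}(\xi)$ be the optimal value of \eqref{LP}, equal to $+\infty$ if it is infeasible, and let $\bar\epsilon$ be the bound of Theorem~\ref{thm:upper}. The proof shows that the optimal value of the JCCMDP problem over $F_b$ lies between $z_{LP}(\xi+\bar\epsilon\one)-\bar\epsilon$ and $z_{LP}(\xi-\bar\epsilon\one)+\bar\epsilon$. For $b=\infty$, these LP bounds apply to the unrestricted problem.
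\end{remark}

\subsection{Lower bound from a queueing control problem}\label{sec:lower}

Fix an integer $w$ such that
\begin{equation}\label{range}
64\le w\le\sqrt H,\qquad\eta^2\sqrt{wH}\le1 .
\end{equation}
Put $T=\lfloor H\rfloor$, $\tau=w^2\le T$ and $\bar y=\lceil8\sqrt T\rceil$. A state is a pair $(j,y)$, where $j\in\{0,\dots,T\}$ is the current shift and $y\in\{-\bar y,\dots,\bar y\}$ is the queue level, measured from the middle of the buffer. The initial state is $(0,0)$. An action $a\in\{0,\dots,\tau\}$ selects a server.

For $x=(j,y,a)$ with $a\ge1$ and $|y|<\bar y$, let the $\sigma_x$ be independent uniform signs. Put $\sigma_x=0$ for all other pairs. If $|y|<\bar y$, the level decreases by one with probability $(1+\eta\sigma_x)/2$ and otherwise increases by one. The levels $\pm\bar y$ are absorbing. Independently, if $j<T$, the shift increases by one with probability $1/\tau$. The holding cost is $c=1/2+y/(2\bar y)$, and $d^k=0$.

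This model belongs to case (I). The level has drift $-\eta\sigma_{x_t}$, so every policy satisfies
\begin{equation}\label{queuecost}
\E\tilde C(\pi)=\frac12-\frac{\eta}{2\bar y}\sum_{t\ge0}\alpha^{t+1}\E\sigma_{x_t}.
\end{equation}

\begin{lemma}\label{lem:stationary}
Every $f\in F_S$ satisfies $\E\tilde C(f)\ge\frac12-\eta^2\sqrt H$.
\end{lemma}

\begin{proof}
Fix a state $s$ and all the signs. Let $h(s')$ be the expectation of $\alpha^{t_s}$ when the chain starts at $s'$, where $t_s\ge0$ is the hitting time of $s$. The function $h$ does not depend on the rows at $s$. The expected discounted number of visits to $s$ is
\[
G(s)=\frac{h(s_0)}{\sum_af(s,a)\sum_{s'}\tilde p_{(s,a)}(s')\,(1-\alpha h(s'))}.
\]
Let $x=(s,a)$ have a random sign, and let $G^\pm$ be the values of $G(s)$ for $\sigma_x=\pm1$, with the other signs fixed. All terms of the denominator are non-negative, and flipping $\sigma_x$ changes each by a factor of at most $(1+\eta)/(1-\eta)$. Hence $G^+-G^-\le\eta(G^++G^-)$, and so $\E[\sigma_xG(s)]\le\eta\E G(s)$.

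Multiply by $f(s,a)$ and sum over $x$ to obtain $\sum_t\alpha^t\E\sigma_{x_t}\le\eta H$. The result follows from \eqref{queuecost} and $2\bar y\ge\sqrt H$.
\end{proof}

We next define a policy $\pi_w$. At each level it keeps a server until that server's record becomes unfavourable, in the spirit of the rules for bandits with many arms in \cite{berry}.

Whenever a shift begins at a level $y$ with $|y|\le\bar y-4w$, including at time $0$, the policy opens a \emph{session}. For each level at distance less than $4w$ from $y$, it stores a current server, initially $1$, and a score, initially $0$. During the session it uses the current server of the present level, and updates the entry of that level as follows.
\begin{enumerate}
\item If the queue decreases, the score increases by one.
\item If the queue increases and the score is positive, the score decreases by one.
\item If the queue increases and the score is zero, the next server becomes current, with score zero.
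\end{enumerate}
The session closes after $\tau$ steps, or when the level reaches $y\pm4w$, or when the shift changes, whichever happens first. Outside sessions the policy uses action $0$. It never needs more than $\tau$ servers at a level. It stores $O(w)$ integers of size $O(w^2)$, so it uses $O(w\ln w)$ bits.

The score equals the number of decreases minus the number of increases observed so far for the current pair $x$. If it equals $i$, the posterior mean of $\sigma_x$ is $\tanh(\beta i)$, where $\beta=\operatorname{artanh}\eta$. Consequently the downward drift
\[
\delta_t=\eta\,\E[\sigma_{x_t}\mid x_0,\dots,x_t]
\]
equals $\eta\tanh(\beta i)$ during a session and zero otherwise. In particular, $\delta_t\ge0$.

\begin{lemma}\label{lem:session}
Condition on the history up to the opening of a session, and on the event that its shift lasts at least $\tau$ steps. The expected sum $D_0$ of $\delta_t$ over the session is then at least $\eta^2w^{5/2}/256$.
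\end{lemma}

\begin{proof}
The signs of the new shift have not been used, and the shift process is independent of the signs and of the randomness that drives the level. Thus, under the conditioning, each step of the session still goes down with probability $(1+\delta_t)/2$ given the past.

By \eqref{range}, $\eta^2w^{5/2}\le w$, so we may assume that $D_0\le w$. The martingale part of the displacement during the session has variance at most $\tau=w^2$. Hence the final displacement has expected absolute value at most $2w$, and it equals $\pm4w$ with probability at most $1/2$. The expected length of the session is therefore at least $w^2/2$.

Let $k=\lfloor\sqrt w/8\rfloor\ge\sqrt w/16$. Define $\psi(0)=0$ and
\[
\psi(i+1)-\psi(i)=\min\{i+1,(2k-1-i)_+\},\qquad i\ge0 .
\]
The function $\psi$ is non-decreasing and bounded by $k^2$. In one step, the score $i$ of the present level becomes $i+1$ with probability at least $1/2$, and otherwise becomes $(i-1)_+$. The expected change of $\psi$ is therefore at least $1/2$ if $i<k$, and at least $-1/2$ if $i\ge k$.

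Let $n_-$ and $n_+$ be the expected numbers of steps of these two kinds. The sum of $\psi$ over the stored scores starts at zero and never exceeds $8wk^2$. Thus $n_--n_+\le16wk^2\le w^2/4$. Since $n_-+n_+\ge w^2/2$, we get $n_+\ge w^2/8$. Finally, $\beta\ge\eta$ and $\eta k\le1$, so each step with $i\ge k$ has $\delta_t\ge\eta^2k/2\ge\eta^2\sqrt w/32$.
\end{proof}

\begin{lemma}\label{lem:learner}
We have $\frac12-\E\tilde C(\pi_w)\gtrsim\eta^2\sqrt{wH}$.
\end{lemma}

\begin{proof}
Let $D=\E\sum_{t<T}\delta_t$. All the $\delta_t$ are non-negative, and $\alpha^{t+1}\ge\alpha^H\ge1/4$ for $t<T$. By \eqref{queuecost}, it is enough to show that $D\gtrsim\eta^2T\sqrt w$. If $D\ge\sqrt T$, this follows from \eqref{range}.

Otherwise, $\E|y_t|\le\sqrt T+D\le2\sqrt T$ for $t\le T$. Since $\bar y-4w\ge4\sqrt T$, we have $|y_t|\le\bar y-4w$ with probability at least $1/2$. For $1\le t\le T-\tau$, a shift begins at time $t$ with probability $1/\tau$, independently of $y_t$. A session also opens at time $0$. Given the past, a new shift lasts at least $\tau$ steps with probability $(1-1/\tau)^{\tau-1}\ge1/3$. Sessions are disjoint, so Lemma~\ref{lem:session} gives
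\[
D\ge\frac13\Big(1+\frac{T-\tau}{2\tau}\Big)\frac{\eta^2w^{5/2}}{256}\ge\frac{\eta^2T\sqrt w}{1536}. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $w_0$ with the following property. Let $H,\eta,p_0,p_1,K$ be as in Assumption~\ref{ass}, let $w$ be an integer with $w_0\le w\le\sqrt H$, and put $\theta=\min\{1,\eta^2\sqrt{wH}\}$. Then there are an instance of case (I) and an integer $b\lesssim w\ln w$ such that
\[
\Delta(F_b)\gtrsim\theta,\qquad |S|\lesssim\frac{H^{3/2}}{(1-p_0)\theta^2}.
\]
In this instance $d^k=0$, so the whole gap occurs in the objective value.
\end{theorem}

\begin{proof}
Assumption~\ref{ass} only bounds the perturbations from above. We may therefore decrease $\eta$ until $\eta^2\sqrt{wH}=\theta$, so that \eqref{range} holds. Then $\eta^2\sqrt H=\theta/\sqrt w$. For large $w_0$, Lemmas~\ref{lem:stationary} and~\ref{lem:learner} give an absolute constant $c_0\in(0,1)$ such that
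\[
\E\tilde C(f)\ge\E\tilde C(\pi_w)+4c_0\theta,\qquad\forall\,f\in F_S .
\]

Take $n=\lceil((1-p_0)c_0^2\theta^2)^{-1}\rceil$ disjoint copies of the queue with independent signs, and start in a uniformly chosen copy. Under $\pi_w$, and under every stationary policy, $\tilde C$ is an average of $n$ independent variables in $[0,1]$. By Chebyshev's inequality,
\[
\Prob\big(|\tilde C-\E\tilde C|\ge c_0\theta\big)\le(1-p_0)/4 .
\]
Hence $\pi_w$ attains $(\E\tilde C(\pi_w)+c_0\theta,\,0)$. Every objective value attained by a stationary policy is at least $\E\tilde C(\pi_w)+3c_0\theta$. The number of states is $n(T+1)(2\bar y+1)$.
\end{proof}

\subsection{Bounds on gap and memory}

We now compare the two theorems. In the following statement, the implied constants may depend on $p_0$, $p_1$, $K$, $\nu$ and the degree of the polynomial that bounds $|S|$.

\begin{corollary}\label{cor}
Consider case (I) under Assumption~\ref{ass}, with $p_0,p_1,K$ fixed and $H\to\infty$.
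\begin{enumerate}
\item The supremum of $\Delta(F_{HD})$ over all instances tends to zero if and only if $\eta H^{3/8}\to0$. For $\eta\ge H^{-1/2}$, it is $\Theta(\min\{1,\eta^2H^{3/4}\})$.
\item Let $b\le\sqrt H$ exceed a sufficiently large constant, and let $\eta\ge H^{-1/4}b^{-1/2}$. Over instances with $|S|\le H^3$, the supremum of $\Delta(F_b)$ is within a factor $O(\ln^2H)$ of $\min\{1,\eta^2\sqrt{bH}\}$.
\item Let $\eta=H^{-\nu}$ with $1/4<\nu\le3/8$. On every family of instances with polynomially many states, $\Delta(F_b)=\Omega(1)$ requires $b=\Omega(H^{4\nu-1}/\ln^4H)$. There is a family with $O(H^{3/2})$ states on which $\Delta(F_b)=\Omega(1)$ for some $b=O(H^{4\nu-1}\ln H)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds on the gap follow from Theorem~\ref{thm:upper} and $\Delta\le1$. In parts 1 and 2, the stated lower limits on $\eta$ make $\eta H^{1/4}$ the smaller of the two terms. If $\eta H^{3/8}\to0$, both terms of $\varepsilon_\infty(H)$ tend to zero. In part 3, $\eta H^{1/4}\ln^2H\to0$, so a constant gap forces $\eta^2\sqrt{(b+1)H}\ln^2H=\Omega(1)$.

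For the lower bounds, apply Theorem~\ref{thm:lower}. Take $w=\lfloor\sqrt H\rfloor$ in part 1, $w$ of order $b/\ln b$ in part 2, and $w=\lfloor H^{4\nu-1}\rfloor$ in part 3. In part 2, $\theta\gtrsim H^{-1/4}(\ln H)^{-1/2}$, so the instance has $O(H^2\ln H)$ states.
\end{proof}

\begin{remark}
A natural way to strengthen the approximations of \cite{vsl} is to append a finite memory to the state and optimize over stationary policies of the enlarged model. Consider the family constructed in part 3. Any such method needs $\exp(\Omega(H^{4\nu-1}/\ln^4H))$ memory values to come within a sufficiently small constant of the history-dependent optimum. This holds even if the method knows the exact distribution, has a free clock, and solves its optimization problem exactly.
\end{remark}

\section{JCCMDP problem under random running costs and transition probabilities}\label{sec:both}

We turn to case (II). Here a policy can gain from learning a perturbation that has no effect on any cost. The realized perturbation serves as a coin that decides which of the two chance constraints to favour. The policy's own randomization cannot play this role, because it is averaged out inside $\tilde C$ and $\tilde D^k$.

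\subsection{Upper bound}

The upper bound is a standard change-of-measure estimate.

\begin{theorem}\label{thm:bothupper}
Under Assumption~\ref{ass}, in case (II), $\Delta(F_{HD})\le\eta\sqrt{2H}$.
\end{theorem}

\begin{proof}
Fix a policy $\pi$ and a realization of the parameters. The Kullback--Leibler divergence of $\tilde p_x$ from $\mu_x$ is at most their chi-square divergence, which is at most $\eta^2$. By the chain rule and Pinsker's inequality, the distributions of $x_t$ under the realized rows and under the mean rows are within $\eta\sqrt{t/2}$ in total variation. By Jensen's inequality, the two occupation measures are within $\eta\sqrt{H/2}$.

Choose $f\in F_S$ with the same occupation measure as $\pi$ under the mean rows. Then $\tilde\rho_f$ and $\tilde\rho_\pi$ are within $\eta\sqrt{2H}$ in total variation for every realization. Hence all their discounted costs differ by at most this amount.
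\end{proof}

\subsection{Lower bound}

\begin{theorem}\label{thm:bothlower}
For all $H,\eta,p_0,p_1,K$ as in Assumption~\ref{ass}, there is an instance of case (II) such that $\Delta(F_b)\gtrsim\min\{1,\eta\sqrt H\}$ for some $b\lesssim\ln H$. It has four states and one random row, and its costs are independent of that row.
\end{theorem}

\begin{proof}
The states are $o$, $o_+$, $o_-$ and $s_*$, and the initial state is $o$. Let $\sigma$ be a uniform sign. From $o$, the system moves to $o_\pm$ with probability $(1\pm\eta\sigma)/2$, and we call the resulting sign a signal. From $o_\pm$, it moves to $s_*$ with probability $1/H$ and otherwise returns to $o$. The state $s_*$ is absorbing and has two actions, $+$ and $-$.

Let $\chi_0,\chi_1$ be Bernoulli variables, independent of $\sigma$, with $\Prob(\chi_i=1)=2(1-p_i)$. Put $\tilde c(s_*,+)=\chi_0$ and $\tilde d^1(s_*,-)=\chi_1$. All other costs are zero.

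The number $N$ of signals is geometric with mean $H$. It is independent of $\sigma$ and of the values of the signals. Thus $s_*$ has the deterministic occupation $\kappa=\E\alpha^{2N}$. A stationary policy has $\tilde C=\chi_0y$ and $\tilde D^1=\chi_1(\kappa-y)$ for some constant $y\in[0,\kappa]$. Since $\Prob(\chi_i=0)<p_i$, it attains $(z,\xi)$ only if $z+\xi_1\ge\kappa$.

Now consider the policy that plays, at $s_*$, the majority of the first $\min\{N,\lfloor2H\rfloor\}$ signals, with ties broken uniformly. It uses $O(\ln H)$ bits. By symmetry,
\[
\tilde C=\chi_0(\kappa/2+\sigma u),\qquad \tilde D^1=\chi_1(\kappa/2-\sigma u),
\]
where $u=\E\big[\alpha^{2N}\big(\Prob(\text{majority}=\sigma\mid N)-\tfrac12\big)\big]$. We have $\tilde C\le\kappa/2-u$ unless $\chi_0=1$ and $\sigma=1$, an event of probability $1-p_0$. Similarly, $\tilde D^1\le\kappa/2-u$ with probability at least $p_1$. The policy therefore attains $z=\xi_1=\kappa/2-u$, and the gap is at least $u$.

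It remains to estimate $u$. For an odd number $k$ of signals, the probability of a correct majority has derivative
\[
k\binom{k-1}{(k-1)/2}2^{-k}(1-\eta^2)^{(k-1)/2}
\]
with respect to $\eta$. This is non-negative, and it is $\gtrsim\sqrt k$ for $\eta\le1/(2\sqrt k)$. The probability therefore exceeds $1/2$ by $\gtrsim\min\{1,\eta\sqrt k\}$. An even number $k$ of signals gives the same probability as $k-1$. Finally,
\[
\Prob(H/2\le N\le2H)\ge\alpha^{H/2}-\alpha^{\lfloor2H\rfloor}\ge1/4,
\]
and $\alpha^{2N}\ge4^{-4}$ on this event. Hence $u\gtrsim\min\{1,\eta\sqrt H\}$.
\end{proof}

\section{Conclusions}\label{sec:end}

We have bounded the improvement that can be obtained by removing the restriction to stationary policies in \cite{vsl}. Under Assumption~\ref{ass}, with fixed probability levels and a fixed number of constraints, the worst-case gap becomes constant at $\eta=H^{-3/8}$ for known costs and independent rows. With random costs, this happens already at $\eta=H^{-1/2}$. In the first case, with $\eta=H^{-\nu}$, $1/4<\nu\le3/8$, and polynomially many states, a constant improvement takes $H^{4\nu-1}$ bits of memory up to logarithmic factors.

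In case (I), we have not determined the exact order of the vanishing gap when the term $\eta H^{1/4}$ dominates, and the queueing example uses a number of actions that grows with $w$. The upper bounds also need a two-sided relative bound on the perturbations. Both examples lie within the wider bounds $-\eta\mu_x\le\zeta_x\le\eta(\one-\mu_x)$ used in the experiments of \cite{vsl}, so our lower bounds on the gap apply there, but the thresholds for that model may be different.

\begin{thebibliography}{99}
\bibitem{altman} E.~Altman. \emph{Constrained Markov Decision Processes}. Chapman \& Hall/CRC, 1999.
\bibitem{mannor} S.~Mannor, D.~Simester, P.~Sun and J.~N.~Tsitsiklis. Bias and variance approximation in value function estimates. \emph{Management Science} 53, 2007.
\bibitem{delage} E.~Delage and S.~Mannor. Percentile optimization for Markov decision processes with parameter uncertainty. \emph{Operations Research} 58, 2010.
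\bibitem{vsl1} V.~Varagapriya, V.~V.~Singh and A.~Lisser. Joint chance-constrained Markov decision processes. \emph{Annals of Operations Research} 322, 2023.
\bibitem{vsl} V.~Varagapriya, V.~V.~Singh and A.~Lisser. Convex approximations of random constrained Markov decision processes. arXiv:2505.24815, 2025.
\bibitem{kolter} J.~Z.~Kolter and A.~Y.~Ng. Near-Bayesian exploration in polynomial time. \emph{ICML}, 2009.
\bibitem{wiesemann} W.~Wiesemann, D.~Kuhn and B.~Rustem. Robust Markov decision processes. \emph{Mathematics of Operations Research} 38, 2013.
\bibitem{vegt} M.~van der Vegt, N.~Jansen and S.~Junges. Robust almost-sure reachability in multi-environment MDPs. arXiv:2301.11296, 2023.
\bibitem{kutay} E.~Kutay, A.~Eryilmaz and N.~Shroff. Finite-memory control of POMDPs: fundamental limits and efficient design. arXiv:2611.03414, 2026.
\bibitem{hellman} M.~E.~Hellman and T.~M.~Cover. Learning with finite memory. \emph{Annals of Mathematical Statistics} 41, 1970.
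\bibitem{berg} T.~Berg, O.~Ordentlich and O.~Shayevitz. Statistical inference with limited memory: a survey. arXiv:2312.15225, 2023.
\bibitem{zuckerman} D.~Zuckerman. Markov chain robustness. \emph{ITCS}, LIPIcs 362, Article 118, 2026.
\bibitem{azuma} K.~Azuma. Weighted sums of certain dependent random variables. \emph{T\^ohoku Mathematical Journal} 19, 1967.
\bibitem{burkholder} D.~L.~Burkholder. Distribution function inequalities for martingales. \emph{Annals of Probability} 1, 1973.
\bibitem{pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability} 22, 1994.
\bibitem{revuz} D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian Motion}, third edition. Springer, 1999.
\bibitem{azar} M.~G.~Azar, R.~Munos and H.~J.~Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning} 91, 2013.
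\bibitem{patrascu} M.~P\u{a}tra\c{s}cu and E.~D.~Demaine. Logarithmic lower bounds in the cell-probe model. \emph{SIAM Journal on Computing} 35, 2006.
\bibitem{braverman} M.~Braverman, S.~Garg and D.~P.~Woodruff. The coin problem with applications to data streams. \emph{FOCS}, 2020.
\bibitem{berry} D.~A.~Berry, R.~W.~Chen, A.~Zame, D.~C.~Heath and L.~A.~Shepp. Bandit problems with infinitely many arms. \emph{Annals of Statistics} 25, 1997.
\end{thebibliography}

\end{document}
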